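# FUSIBLE NUMBERS AND THE OCCUPATION MEASURE OF A REVERSIBLE MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

For stationary reversible Markov chains in continuous time, the probability that the occupation measure of a set exceeds a level at time $\rho T$ is at most a universal multiple of the same probability at time $T$ if and only if $\rho/2$ is a fusible number. For every other ratio $\rho$ we find exactly how much the level must be raised, and we show that this threshold also holds asymptotically in discrete time.

*AMS 2020 subject classification.* 60J27, 60J10, 60E15, 60F10.

*Key words and phrases.* Markov chain, occupation measure, waiting time, reflection positivity, fusible numbers.

## 1. Introduction.

Let $(X_t)$ be an irreducible reversible Markov chain on a finite set $S$, started from its stationary distribution $\mu$. Time is continuous until Section 5. For $f\colon S\to\mathbb R$ put $\mu_f=\int f\,d\mu$ and
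$$L_T(f)=\frac1T\int_0^T f(X_t)\,dt,$$
and write $L_T(A)$ when $f$ is the indicator of $A\subset S$.

Dinwoodie (1995), following Gillman (1993), bounded the deviation probabilities of the occupation measure in discrete time. His purpose was to compute a waiting time after which $L_n(A)$ is a reliable estimate of $\mu(A)$. His bound decreases with the length of the run, and so does the variance of $L_T(A)$. We ask whether the error probability itself behaves this way. If a run of length $T$ is reliable, must a longer run be nearly as reliable? More precisely, given $\rho>0$ and $a,b\in(0,1)$, is there a finite constant $C$ such that
$$P\{L_{\rho T}(f)>b\}\le C\,P\{L_T(f)>a\} \tag{1.1}$$
for every chain as above, every $T>0$ and every $f$ with $0\le f\le1$?

Consider first $b=a$. If $\rho$ is an integer, a union bound gives $C=\rho$ for any stationary process. No other ratio works in that generality. For uniform rotation of a circle with period $T$, the proportion of time spent in an arc is constant over a run of length $T$, and is not constant over a run of length $\rho T$ when $\rho$ is not an integer.

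Reversibility adds more ratios. Cut a run of length $3T/2$ into thirds, and suppose that its average exceeds $a$. Then the average exceeds $a$ over the first two thirds, or over the last two thirds, or over both the first third and the last third separately. By the Cauchy–Schwarz inequality, the last event is no more likely than the same event for two adjacent thirds. So $\rho=3/2$ works with $C=3$. It turns out that $\rho=5/4$ and $\rho=2.1$ do not work with any $C$.

The ratios that work come from a puzzle about measuring time with fuses that can be lit at both ends. The set $\mathcal F$ of *fusible numbers* is the smallest set that contains $0$ and contains
$$x\sim y=(x+y+1)/2$$
whenever it contains $x$ and $y$ with $|x-y|<1$. Erickson, Nivasch and Xu (2022) proved that $\mathcal F$ is closed and well ordered, with order type $\varepsilon_0$. Let $\rho_-\le\rho\le\rho_+$ be the nearest points of $2\mathcal F$ on either side of $\rho$, and define
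$$\Phi(\rho,a)=a+\frac1\rho\min\{(1-a)(\rho-\rho_-),\ a(\rho_+-\rho)\}.$$
Theorems 3.1 and 4.1 together answer the question.

> *A constant $C$ as in* (1.1) *exists if and only if $b\ge\Phi(\rho,a)$. In particular, one exists for $b=a$ if and only if $\rho/2$ is fusible.*

Thus the ratios that preserve reliability are
$$1,\ \tfrac32,\ \tfrac74,\ \tfrac{15}8,\ \dots,\ 2,\ \tfrac94,\ \dots,$$
and they form a well ordered set of type $\varepsilon_0$. As an example of the failure, $\Phi(5/4,1/2)=3/5$. There are chains and sets $A$ for which spending over 59% of a run of length $5T/4$ in $A$ is more likely, by an arbitrarily large factor, than spending over half of a run of length $T$ there. All our counterexamples use one family of linear birth and death chains.

The bound of Dinwoodie (1995) has been sharpened and extended by Lezaud (1998), León and Perron (2004), Paulin (2015) and Fan, Jiang and Sun (2021); see also Kachaiev (2026). These results estimate the probability at one time through quantities such as the spectral gap. They do not compare the true probabilities at two times, and we know of no earlier inequality (1.1) for reversible chains with a noninteger ratio and $b=a$. For exchangeable sequences the corresponding question is essentially the Manickam–Miklós–Singhi problem, for which see Alon, Huang and Sudakov (2012). Holmes and Peres (2026) study a different question of monotonicity under speeding up, concerning cover times.

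Our use of the Cauchy–Schwarz inequality is the reflection positivity argument of statistical mechanics [Fröhlich, Israel, Lieb and Simon (1978)]. Folding one path onto another is a known way to compare numbers of walks in a graph [Kopparty and Rossman (2011)]. Fusible numbers enter here because an interval of length 1, folded at the point $x\sim y$, can have its two ends at $x$ and $y$.

## 2. Fusible numbers.

We use the following facts from Erickson, Nivasch and Xu [(2022), Section 2]. The set $\mathcal F$ is closed and well ordered, and consists of nonnegative dyadic rationals. If $x\in\mathcal F$, then $x+\frac12=x\sim x$ and $x+1$ are in $\mathcal F$. Hence $x\sim y\in\mathcal F$ for all $x,y\in\mathcal F$ with $|x-y|\le1$. Every nonzero $z\in\mathcal F$ can be written $x\sim y$ with $x,y\in\mathcal F$ and $z-1<x\le y<z$.

The first lemma refines the observation of Xu (2012) that $2z-1$ is fusible when $z>0$ is.

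**LEMMA 2.1.** *Let $z\in\mathcal F$, $z>0$, and put $\rho=2z$. There are numbers $0=u_0<\dots<u_k=\rho-1$, with $k\ge0$ and $u_{i+1}-u_i\le1$, such that $u_i\in\mathcal F$ and $\rho-1-u_i\in\mathcal F$ for every $i$.*

PROOF. We first show, by induction on $x$ in the well ordered set $\mathcal F$, that
$$x,y\in\mathcal F,\ 0<x\le y\quad\Longrightarrow\quad x-\delta,\ y+\delta\in\mathcal F\ \text{ for some }\delta\in(0,1]. \tag{2.1}$$
Write $x=x_1\sim x_2$ and $y=y_1\sim y_2$ as above, with $x_1\le x_2$ and $y_1\le y_2$. If $x_2=0$, then $x=\frac12$ and we take $\delta=\frac12$.

Otherwise there is $e\in(0,1]$ with $x_2-e,\ y_1+e\in\mathcal F$. When $x_2\le y_1$ this is the induction hypothesis. When $x_2>y_1$ take $e=x_2-y_1$, which is less than 1 because $x_2<x\le y<y_1+1$. Now $|x_2-e-x_1|\le1$ and $|y_1+e-y_2|\le1$. Therefore
$$x-e/2=x_1\sim(x_2-e)\qquad\text{and}\qquad y+e/2=(y_1+e)\sim y_2$$
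are fusible, which proves (2.1).

Let $D=\{u\in\mathcal F:\rho-1-u\in\mathcal F\}$, and write $z=x\sim y$ with $x\le y<x+1$. Since $x+y=\rho-1$, both $x$ and $y$ lie in $D$. Repeated use of (2.1) gives a strictly decreasing sequence in $D$ that starts at $x$ and has steps at most 1. By well ordering it reaches $0$. This sequence and its image under $u\mapsto\rho-1-u$ supply the $u_i$. $\square$

Fix $a\in(0,1)$. Let $U\subset(0,\infty)$ be the open set made of the first fraction $a$ of each gap of $\mathcal F$. That is, $U$ is the union of the intervals $(u,u+a(u'-u))$ over consecutive fusible numbers $u<u'$. Lebesgue measure is written $|\cdot|$.

**LEMMA 2.2.** *For every $z>0$,*
$$|U\cap[0,z]|=z\,\Phi(2z,a). \tag{2.2}$$
*For every real $w$ and every $\tau\in[0,1]$,*
$$\big|\{t\in[0,1]: w-|t-\tau|\in U\}\big|\le a. \tag{2.3}$$

PROOF. Let $\kappa(v)=\max\{(1-a)v,-av\}$ and $d(x)=\min_{u\in\mathcal F}\kappa(x-u)$ for real $x$. The function $d$ is Lipschitz. Since $\mathcal F$ is closed and countable, $d$ has slope $1-a$ on $U$ and slope $-a$ almost everywhere else. Thus
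$$|U\cap[x,w]|=a(w-x)+d(w)-d(x),\qquad x\le w.$$
Taking $x=0$ and $w=z$ gives (2.2).

For (2.3) put $x=w-\tau$ and $y=w-1+\tau$, so that $|x-y|\le1$ and $w=(x+y+1)/2$. The left side of (2.3) equals $a+2d(w)-d(x)-d(y)$. We must show that $2d(w)\le d(x)+d(y)$.

Let $x',y'\in\mathcal F$ attain the minima defining $d(x)$ and $d(y)$. If $|x'-y'|\le1$, then $x'\sim y'\in\mathcal F$, and convexity of $\kappa$ gives
$$2d(w)\le2\kappa\big(w-(x'\sim y')\big)\le\kappa(x-x')+\kappa(y-y').$$
Otherwise we may assume by symmetry that $y'>x'+1$. Since $y\le w\le x+1$,
$$y-y'\le w-y'<w-(x'+1)\le x-x'.$$
The two middle terms have the same sum as the two outer terms. Both $y'$ and $x'+1$ are fusible, so convexity again gives
$$2d(w)\le\kappa(w-y')+\kappa(w-x'-1)\le d(x)+d(y).\qquad\square$$

## 3. A comparison inequality.

By rescaling the rates we may take $T=1$ in the proofs of this section. Extend the stationary chain to all real times. Given a real function $f$ and a real number $a$, put
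$$I(s,t)=\int_s^t(f(X_v)-a)\,dv,\qquad p=P\{I(0,1)>0\}.$$
For $0<s<1$ define two events, each concerning an interval of length 1 folded at time $t$:
$$E^-(t,s)=\{I(t-s,t)+I(t-1+s,t)>0\},$$
$$E^+(t,s)=\{I(t,t+s)+I(t,t+1-s)>0\}.$$
Either event may be much more likely than $p$. The next lemma shows that two of them facing away from each other are not.

**LEMMA 3.1.** *If $t\le t'$ and $s,s'\in(0,1)$, then $P\big(E^-(t,s)\cap E^+(t',s')\big)\le2p$.*

PROOF. Let $g_s(x)=P(E^+(0,s)\mid X_0=x)$. By reversibility this is also $P(E^-(t,s)\mid X_t=x)$. With norms taken in $L^2(\mu)$, the Markov property gives
$$P\big(E^-(t,s)\cap E^+(t',s')\big)=E\,g_s(X_t)g_{s'}(X_{t'})\le\|g_s\|\,\|g_{s'}\|.$$
In the same way $\|g_s\|^2=P(E^-(0,s)\cap E^+(0,s))$. On this last event we may add the two defining inequalities and regroup, to get
$$I(-s,1-s)+I(s-1,s)>0.$$
Each term is an integral over an interval of length 1, and at least one is positive. Hence $\|g_s\|^2\le2p$, and likewise for $s'$. $\square$

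**THEOREM 3.1.** (i) *Let $\rho>0$ with $\rho/2\in\mathcal F$. There is a finite constant $C(\rho)$ such that, for every stationary reversible chain, every $T>0$, every $f\colon S\to\mathbb R$ and every real $a$,*
$$P\{L_{\rho T}(f)>a\}\le C(\rho)\,P\{L_T(f)>a\}. \tag{3.1}$$

(ii) *Let $\rho>0$, $0<a<1$ and $b\ge\Phi(\rho,a)$. Then* (1.1) *holds for $0\le f\le1$, with a constant depending only on $\rho$.*

PROOF. (i) Take $u_0,\dots,u_k$ from Lemma 2.1. Choose a finite set $G\subset\mathcal F$ that contains all the numbers $u_i$ and $\rho-1-u_i$, and in which every nonzero $w$ can be written $x_w\sim y_w$ with $x_w,y_w\in G$ and $x_w,y_w<w$. For instance, fix an expression in $0$ and $\sim$ for each of these numbers, and take the values of all subexpressions. Put $s_w=w-x_w$, so that $w-y_w=1-s_w$.

Suppose $I(0,\rho)>0$. Let $w$ be the least element of $G$ with $I(0,w)>0$, and let $w'$ be the least element of $G$ with $I(\rho-w',\rho)>0$. If there is no such element, use the value $+\infty$. Both $w$ and $w'$ are positive.

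If $w$ is finite, its minimality gives
$$I(x_w,w)+I(y_w,w)=2I(0,w)-I(0,x_w)-I(0,y_w)>0,$$
so $E^-(w,s_w)$ occurs. Similarly, $E^+(\rho-w',s_{w'})$ occurs if $w'$ is finite. Therefore, when $w+w'\le\rho$, an event of the kind in Lemma 3.1 occurs. There are at most $(|G|-1)^2$ possible pairs $(w,w')$.

When $w+w'>\rho$, let $i$ be the largest index with $u_i<w$. We claim that $\rho-1-u_i<w'$. This is clear if $i=k$. If $i<k$, then $u_i+1\ge u_{i+1}\ge w$, so $\rho-1-u_i\le\rho-w<w'$. By the minimality of $w$ and $w'$,
$$I(0,u_i)\le0\qquad\text{and}\qquad I(u_i+1,\rho)\le0.$$
Hence $I(u_i,u_i+1)>0$. For each fixed $i$ this event has probability $p$.

A union bound now gives (3.1) with
$$C(\rho)=k+1+2(|G|-1)^2.$$

(ii) Observe that
$$\Phi(\rho,a)=\min\{a\rho_+/\rho,\ 1-(1-a)\rho_-/\rho\}.$$
Since $f\ge0$, the inequality $L_{\rho T}(f)>a\rho_+/\rho$ implies $L_{\rho_+T}(f)>a$. Since $f\le1$, the inequality $L_{\rho T}(f)>1-(1-a)\rho_-/\rho$ implies $\rho_->0$ and $L_{\rho_-T}(f)>a$. Apply (i) with ratio $\rho_+$ or $\rho_-$. $\square$

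## 4. A birth and death chain.

Let $S=\{1,\dots,N\}$. The chain jumps from $j$ to $j+1$ at rate $2j$ if $j<N$, and from $j$ to $j-1$ at rate $j$ if $j>1$. Call its generator $Q$. It is reversible with $\mu_j$ proportional to $2^j/j$, so
$$2^{j-N-1}/N\le\mu_j\le N2^{j-N}/j. \tag{4.1}$$

Fix $\rho>0$ and $\xi\in(0,1)$, and put
$$\ell=\max\{1,\rho\},\qquad\gamma=\frac{\xi}{16\ell},\qquad T=\frac{32\ell}{\xi^2}.$$
Define the height of a state by $h(j)=T^{-1}\log(N/j)$, and let $H_t=h(X_{tT})$. Since the chain grows exponentially, $H_t$ tends to fall at unit speed until it reaches 0. The next lemma shows that a departure from this motion costs more than the factor $2^k$ by which $\mu$ favors state $k$ over the smallest states. We write $v^+=\max\{v,0\}$, and $P_i$ for the law of the chain started at $i$.

**LEMMA 4.1.** *Let $1/\gamma\le k\le i\le N$ be such that $k$ and $i$ are states, and let $\sigma=\inf\{t:X_{tT}<k\}$. Then*
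$$P_i\big\{|H_t-(h(i)-t)^+|>\xi\text{ for some }t\le\min(\sigma,\ell)\big\}\le(2+N\ell T)e^{-k}.$$

PROOF. Put $s=\gamma k\ge1$ and $\lambda=8s^2/k$. The constants were chosen so that
$$s\xi T-\lambda\ell T=k. \tag{4.2}$$
For $j\ge k$, let $\alpha=\log(1+1/j)$ and $\alpha'=\log(1-1/j)$. Then
$$|2j\alpha+j\alpha'-1|\le2/j,\qquad 2j\alpha^2+j\alpha'^2\le6/j,\qquad |s\alpha|,|s\alpha'|\le1.$$
Using $e^v-1\le v+v^2$ for $|v|\le1$, we get for $k\le j<N$
$$\frac{Q(j^{\pm s})}{j^{\pm s}}=2j(e^{\pm s\alpha}-1)+j(e^{\pm s\alpha'}-1)\le\pm s+\lambda. \tag{4.3}$$

Let $y(r)=\min\{ie^r,N\}$. The event in the lemma says that $X_r/y(r)$ or $y(r)/X_r$ exceeds $e^{\xi T}$ at some time $r\le r_*$, where $r_*=T\min(\sigma,\ell)$.

With the plus sign, the bound in (4.3) also holds at $j=N$. So $e^{-\lambda r}(X_r/(ie^r))^s$, stopped at $r_*$, is a nonnegative supermartingale starting from 1. If $X_r/y(r)>e^{\xi T}$, then $y(r)<N$ and hence $y(r)=ie^r$. By (4.2) the supermartingale then exceeds $e^k$. This has probability at most $e^{-k}$.

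For the other direction put $\psi(r,j)=(y(r)/j)^s$. We have $\partial_r\psi\le s\psi$, so (4.3) gives $(\partial_r+Q)\psi\le\lambda\psi$ for $k\le j<N$. At $j=N$ we have $\psi\le1$, and
$$(\partial_r+Q)\psi\le s+N\big((1-1/N)^{-s}-1\big)\le5s\le N.$$
Thus $e^{-\lambda r}\psi(r,X_r)+N(\ell T-r)$, stopped at $r_*$, is a nonnegative supermartingale starting from $1+N\ell T$. It exceeds $e^k$ if $y(r)/X_r>e^{\xi T}$. This has probability at most $(1+N\ell T)e^{-k}$. $\square$

**THEOREM 4.1.** *Let $\rho>0$, $0<a<1$ and $0<b<\Phi(\rho,a)$. There are constants $T,c,\eta>0$ and sets $A_N\subset\{1,\dots,N\}$ with $\mu(A_N)\to0$ such that, for the stationary chain above and all large $N$,*
$$P\{L_T(A_N)>a\}\le cN^22^{-N},\qquad P\{L_{\rho T}(A_N)>b\}\ge\frac{2^{-(1-\eta)N}}{4N}.$$
*In particular,* (1.1) *holds for no constant $C$.*

PROOF. Put $z=\rho/2$. By (2.2) there is a compact set $B\subset U$ with $|B\cap[0,z]|>bz$. Choose $\xi\in(0,1)$ so small that every point within distance $4\xi$ of $B$ lies in $U$. Define $T$ and $h$ as above, and let
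$$A_N=\{j:\operatorname{dist}(h(j),B)\le2\xi\}.$$
Since $U\subset(0,\infty)$, all states of $A_N$ satisfy $j\le Ne^{-2\xi T}$. So $\mu(A_N)\to0$ by (4.1). Moreover, for any state $j$ and real $v$ with $|h(j)-v^+|\le2\xi$,
$$v\in B\ \Longrightarrow\ j\in A_N\ \Longrightarrow\ v\in U. \tag{4.4}$$

*The run of length $\rho T$.* Let $\eta=e^{-zT}$, $i=\lceil\eta N\rceil$ and $k=\lfloor ie^{-\xi T}\rfloor$. For large $N$ we have $k\ge1/\gamma$ and $|h(i)-z|\le\xi$. If $\sigma\le\ell$, then $H_\sigma>h(i)+\xi$, so the event of Lemma 4.1 occurs. Hence, with $P_i$-probability tending to 1,
$$|H_t-(z-t)|\le2\xi\qquad\text{for all }t\in[0,z].$$

Given $X_{zT}=i$, the future and the reversed past of the stationary chain are independent with law $P_i$. So for large $N$, with conditional probability at least $\frac12$,
$$\big|H_t-(z-|t-z|)\big|\le2\xi\qquad\text{for almost all }t\in[0,2z].$$
On this event (4.4) gives $L_{\rho T}(A_N)\ge|B\cap[0,z]|/z>b$. The required probability is therefore at least $\mu_i/2$, and (4.1) gives the stated lower bound.

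*The run of length $T$.* Let $w$ be the maximum of $H$ on $[0,1]$. Let $\tau$ and $\tau'$ be the infimum and supremum of the times in $[0,1]$ at which it is attained. Consider the conditions
$$|H_t-(w-(t-\tau))^+|\le\xi\qquad\text{for all }t\in[\tau,1], \tag{4.5}$$
$$|H_t-(w-(\tau'-t))^+|\le\xi\qquad\text{for almost all }t\in[0,\tau']. \tag{4.6}$$

The stationary rate of jumps into a state $k$ is at most $3k\mu_k$. So $k$ is visited during $[0,T]$ with probability at most
$$(1+3kT)\mu_k\le4TN2^{k-N}.$$
For $k\ge1/\gamma$, apply the strong Markov property at the first visit to $k$, and then Lemma 4.1 with $i=k$. The probability that $w=h(k)$ and (4.5) fails is at most
$$4TN2^{k-N}(2+N\ell T)e^{-k}.$$
Sum over $k$, using $\sum(2/e)^k<\infty$, and use the bound on the probability of a visit for the boundedly many $k<1/\gamma$. We find that (4.5) fails with probability $O(N^22^{-N})$. By time reversal the same is true of (4.6).

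Suppose both conditions hold. Let $t\to\tau'$ in (4.5) through times with $H_t=w$. This gives $\min\{w,\tau'-\tau\}\le\xi$. For $t\le\tau$, replacing $\tau'$ by $\tau$ in (4.6) therefore changes the comparison function by at most $\xi$. Hence
$$\big|H_t-(w-|t-\tau|)^+\big|\le2\xi\qquad\text{for almost all }t\in[0,1].$$
By (4.4) and (2.3),
$$L_T(A_N)\le\big|\{t\in[0,1]:w-|t-\tau|\in U\}\big|\le a.$$
This proves the upper bound. $\square$

The two theorems also settle the two-sided question. For $\varepsilon>0$ and $\rho/2$ fusible, applying (3.1) to $f$ and $-f$ gives
$$P\{|L_{\rho T}(f)-\mu_f|>\varepsilon\}\le C(\rho)\,P\{|L_T(f)-\mu_f|>\varepsilon\}.$$
For any other $\rho$ no such constant exists. Take $b=a$ and $\varepsilon=a-\mu(A_N)$ in Theorem 4.1, and note that a downward deviation of this size is impossible for large $N$.

## 5. Discrete time.

Now let $(X_i)$ be a stationary chain on a finite set with irreducible reversible transition matrix $\pi$, and let $L_n(f)=n^{-1}\sum_{i=1}^nf(X_i)$. Let $C_n(\rho,a,b)\in[0,\infty]$ be the least constant $C$ such that
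$$P\{L_{\lfloor\rho n\rfloor}(f)>b\}\le C\,P\{L_n(f)>a\}$$
for all such chains and all $f$ with $0\le f\le1$.

**THEOREM 5.1.** *Let $\rho>0$ and $a,b\in(0,1)$.*

(i) *If $b>\Phi(\rho,a)$, then $\limsup_nC_n(\rho,a,b)<\infty$.*

(ii) *If $b<\Phi(\rho,a)$, then $C_n(\rho,a,b)\to\infty$. This remains true if only chains with nonnegative eigenvalues are allowed.*

(iii) *If $\rho/2$ is fusible, there is an integer $M=M(\rho)$ such that*
$$P\{L_{\rho n}(f)>a\}\le C(\rho)\,P\{L_n(f)>a\}$$
*for every $f$, whenever $M$ divides $n$ and $\pi$ has nonnegative eigenvalues.*

PROOF. For fusible $\rho/2$, let $M(\rho)$ be a common denominator of the set $G$ in the proof of Theorem 3.1. That proof uses only times in $M^{-1}\mathbb Z$. Apart from Lemma 3.1, it uses only the additivity and stationarity of $I$.

(iii) Put $I(s,t)=\sum_{sn<i\le tn}(f(X_i)-a)$ and $g_s(x)=P(E^+(0,s)\mid X_1=x)$. With inner products taken in $L^2(\mu)$, the probability in Lemma 3.1 is now
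$$\langle g_s,\pi^{(t'-t)n+1}g_{s'}\rangle\le\langle g_s,\pi g_s\rangle^{1/2}\langle g_{s'},\pi g_{s'}\rangle^{1/2},$$
because the eigenvalues of $\pi$ lie in $[0,1]$. Also $\langle g_s,\pi g_s\rangle=P(E^-(0,s)\cap E^+(0,s))\le2p$, as before. So Lemma 3.1 holds, and (iii) follows.

(i) Consider the averages
$$\tilde L_n(f)=\frac1n\sum_{i=1}^n\frac{f(X_{i-1})+f(X_i)}2.$$
For the corresponding $I$, the proof of Lemma 3.1 applies to every reversible $\pi$, with $X_{tn}$ in place of $X_t$. So (3.1) holds for $\tilde L$ when $M$ divides $n$.

Choose $a'\in(a,1)$ with $\Phi(\rho,a')<b$. Let $\rho^*$ be whichever of $\rho_\pm$ attains the minimum in $\Phi(\rho,a')$. It is positive because $b<1$. Let $n'$ be the largest multiple of $M(\rho^*)$ not exceeding $n$. Rounding the lengths and changing the end terms alter each sum by a bounded amount. So for all large $n$, uniformly in the chain and in $f$, the argument for Theorem 3.1(ii) gives
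$$\{L_{\lfloor\rho n\rfloor}(f)>b\}\subset\{\tilde L_{\rho^*n'}(f)>a'\},\qquad\{\tilde L_{n'}(f)>a'\}\subset\{L_n(f)>a\}.$$
Hence $C_n(\rho,a,b)\le C(\rho^*)$ for large $n$.

(ii) Choose $a'\in(0,a)$ with $b<\Phi(\rho,a')$. Take $T$ and $A_N$ from Theorem 4.1 for $(\rho,a',b)$, and observe that chain at multiples of $T/n$. The transition matrix $e^{TQ/n}$ is reversible and has positive eigenvalues. For fixed $N$, the two discrete averages are Riemann sums converging almost surely to $L_{\rho T}(A_N)$ and $L_T(A_N)$. Therefore
$$\liminf_nC_n(\rho,a,b)\ge\frac{P\{L_{\rho T}(A_N)>b\}}{P\{L_T(A_N)>a'\}}.$$
The right side tends to infinity with $N$. $\square$

The necessary increase in the level is positive for all but countably many ratios, but it becomes extremely small as $\rho$ grows. Indeed $\Phi(\rho,a)-a\le(\rho_+-\rho_-)/(4\rho)$. By Theorem 1.2 of Erickson, Nivasch and Xu (2022), for $m\ge8$ the gaps of $\mathcal F$ beyond $m$ are at most $1/F_{\varepsilon_0}(m-7)$, where $F_{\varepsilon_0}$ is the function at level $\varepsilon_0$ of the fast-growing hierarchy. Our constant $C(\rho)$ is not the best possible: the proof gives 4 at $\rho=3/2$, where the argument of Section 1 gives 3. We have treated only stationary starts, and in discrete time the boundary case $b=\Phi(\rho,a)$ is covered only as far as Theorem 5.1(iii) goes.
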